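# Tight Bounds for Net-Independent Depth Reduction of Steiner Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Helvig, Robins, and Zelikovsky route a net with $k$ multiport terminals by passing to trees of depth two, which loses a factor of at most $2\sqrt{k}$. Depth $d$ loses $O(d\,k^{1/d})$. We determine how far these losses can be lowered by drawing the shallow trees from an arbitrary auxiliary network that is built without knowledge of the net and never underestimates a Steiner cost. For undirected graphs with $n\ge k$ vertices and networks with $n^s$ nodes, we find the best worst-case loss up to absolute constant factors, for $2\le d\le k$ and $s_0\le s\le k$, where $s_0$ is an absolute constant. For fixed $s\ge s_0$, the order $\sqrt{k}$ is optimal at depth two. The depth-$d$ bound is not optimal: the best loss is $\Theta(k^{1/d}/d)$ for $d\le\sqrt{\log k}$, and $\Theta(\log k/\log\log k)$ at depth $\log k$. In the rectilinear plane, for fixed $d$ and $s$, it is $\Theta((k/\log^{d-1}k)^{1/(2d-1)})$. We also show that multi-embeddings into trees of quasi-polynomial size have worst-case path distortion $\Omega(\log n/\log\log n)$.**

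***Index Terms*—Group Steiner problem, height reduction, lower bounds, multi-embeddings, multiport terminals, rectilinear routing.**

## I. Introduction

A terminal in a layout may offer several equivalent ports. Routing a net then means finding a cheapest tree that touches each of $k$ given groups of vertices, which is the *group Steiner problem*. Helvig, Robins, and Zelikovsky [11] approximate it in two steps. They first show that trees of depth two in the metric closure are within a factor $2\sqrt{k}$ of optimal. They then approximate the best such tree greedily.

The second step is essentially optimal, by a reduction from set cover [11]. The first step accounts for most of the loss. Its extension to depth $d$ loses $O(d\,k^{1/d})$ [12], [14] and has become a standard tool [3]. For $d\le\log k$, that bound is tight for equally spaced points on a line [5], even with Steiner points [6].

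The second step, however, does not need the metric closure. It needs only a shallow directed network, in which one node might stand for a whole prerouted subtree. On a line, a node for each interval removes the loss entirely, so the known examples say nothing about such networks. This suggests the following question.

**The Depth Reduction Problem:** given an undirected graph with $n\ge k$ vertices, a root, and integers $k,d,s$, build a directed network of depth $d$ with at most $n^s$ nodes. It must never underestimate the cost of connecting a set of vertices to the root, and it should overestimate that cost as little as possible for sets of at most $k$ vertices.

Let $\lambda(k,d,s)$ be the best factor that can be guaranteed. Our main result is that, for $2\le d\le k$ and $s_0\le s\le k$,

$$\lambda(k,d,s)=\Theta\!\left(\Big(\frac1d+\min\Big\{1,\frac{d}{\log k}\Big\}\Big)\Big(\frac{k}{s^{d-1}}\Big)^{1/d}+\frac{\log k}{\log (sd)}\right).\tag{1}$$

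Here $s_0$ and the implied constants are absolute, and logarithms are binary. For polynomial size, that is, fixed $s\ge s_0$, formula (1) has the following consequences.

- At depth two, no network improves the order $\sqrt k$ of [11].
- For $d\le\sqrt{\log k}$, the best loss is $\Theta(k^{1/d}/d)$. This beats the metric closure by a factor of order $d^2$.
- At depth $\log k$, the loss falls from $\Theta(\log k)$ to $\Theta(\log k/\log\log k)$. It falls no further even if both $d$ and $s$ are polylogarithmic in $k$.

Our upper bound describes points of a tour by the growth of balls around them. This telescoping argument is familiar from tree embeddings [7], and Hajiaghayi and Yun [10] apply it to tours inside a recursive search. Choosing many points of a tour at once goes back to [4]. Our hard instances refine a random path at many scales, as in the online lower bound of [13]. Size lower bounds for auxiliary structures are known for directed Steiner trees [10] and for shortcuts and hopsets [2]. We know of no earlier one for shallow representations of undirected Steiner costs.

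The lower bounds are unconditional, but they concern only networks built before the net is known. Other methods achieve polylogarithmic approximation ratios [8], [9], currently $O(\log n\log k)$ in polynomial time [10], and we do not improve those ratios.

Section II defines the networks. Sections III and IV prove the upper and lower bounds in (1). Section V treats the rectilinear plane, where polynomial size and depth two give $\Theta((k/\log k)^{1/3})$. The Appendix answers a question of Bartal and Mendel [1] on multi-embeddings into trees, up to a factor $O(\log\log n)$.

## II. Depth-Bounded Steiner Networks

Let $G$ be a connected undirected graph with positive edge costs, vertex set $V$, and root $r$. We identify $G$ with its metric closure. Write $St(S)$ for the least cost of a tree containing $S\cup\{r\}$. We often use the fact that any set of vertices of a tree has a tour of at most twice the cost of the tree.

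A *Steiner network* for $G$ is an acyclic digraph with nonnegative arc costs, a source, and a separate sink for each vertex other than $r$. We identify these vertices with their sinks. The network must be *sound*: for every set $S$, of any size, each subgraph in which the source reaches all of $S$ costs at least $St(S)$. Its other nodes and its arcs need not have any meaning in $G$.

The *size* of a network is its number of nodes. It has *depth* $d$ if no directed path has more than $d$ arcs. Its *$k$-distortion* is the least $\lambda$ such that every $S$ with $|S|\le k$ can be reached at cost at most $\lambda\cdot St(S)$. We define $\lambda(k,d,s)$ as the supremum, over rooted graphs with $n\ge k$ vertices, of the best $k$-distortion at depth $d$ and size at most $n^s$. Clearly $\lambda(k,d,s)\ge1$.

To route a net, we add a node for each group and give it copies of the arcs entering its ports. The cheapest tree reaching these $k$ nodes has depth $d$, and its cost is within a factor $\lambda$ of the optimal rooted group Steiner tree. The $d$-stars of [11] are the special case in which each intermediate layer is a copy of $V$.

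Both of our constructions have the following form. Let $M$ be a metric space containing $V$, and let $F$ be a family of finite nonempty subsets of $M$. Let $link(X,Y)$ be the least total length of edges on $X\cup Y$ that connect every point of $Y$ to $X$.

The network $H(F)$ consists of a source representing $\{r\}$, then $d-1$ layers that are copies of $F$, and finally the sinks, which represent singletons. Each node $X$ has an arc of cost $2\cdot link(X,Y)$ to each node $Y$ in a later layer.

*Lemma 1:* $H(F)$ is a Steiner network of depth $d$ and size at most $d|F|+n$.

*Proof:* Only soundness needs proof. Suppose a subgraph of cost $C$ reaches $S$. By induction on the layers, the edges defining its arc costs connect every point of every reached node to $r$. These edges have total length at most $C/2$. Hence $S\cup\{r\}$ has a tour of length at most $C$, and $St(S)\le C$. □

## III. A Provably Good Network

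In this section, we choose a family $F$ whose members are rough sketches of paths. A sketch may be long wherever the graph offers few ways to continue it. Throughout, $2\le d,s\le k\le n$.

Put $Q=\lceil 7\log k\rceil$ and $R=2^Q$. Obtain $M$ by subdividing each edge of the metric closure into $R$ equal parts, so that $|M|=n^{O(1)}$. Let $B(x,\rho)$ denote a closed ball in $M$.

For a radius $\rho>0$, scan $M$ in order of nonincreasing $|B(x,\rho)|$, breaking ties in a fixed way. Declare $x$ a *center* if its ball is disjoint from the balls of all earlier centers. Every $x\in M$ then has a center $\phi_\rho(x)$ with

$$dist(x,\phi_\rho(x))\le2\rho,\qquad |B(\phi_\rho(x),\rho)|\ge|B(x,\rho)|.$$

A *step* is an ordered pair $(y,y')$ of centers, possibly equal, at distance at most $5\rho$. Its *information* is

$$I(y,y')=\log\frac{|B(y,6\rho)|}{|B(y',\rho)|}\ge0.$$

A *run* is a sequence of at most $R$ centers, joined by steps of total information at most $s\log n$. Let $F$ consist of the point sets of all runs, for all radii.

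*Lemma 2:* $|F|\le n^{s+O(1)}$.

*Proof:* For fixed $y$, the balls $B(y',\rho)$ of the possible next centers are disjoint subsets of $B(y,6\rho)$. Thus $\sum_{y'}2^{-I(y,y')}\le1$. Give a sequence of steps the weight $\prod 2^{-I}$. The sequences with a given radius, start, and length have total weight at most one, and each run has weight at least $n^{-s}$. So at most $n^s$ of them are runs.

The radius matters only through comparisons of $\rho$, $5\rho$, and $6\rho$ with distances in $M$. These have $O(|M|^2)$ possible outcomes. □

Now fix a nonempty $S$ with $|S|\le k$. Take a path from $r$ through $S$, of length $L\le2\,St(S)$. For $0\le t<R$, let $x_t$ be the last point of $M$ within the initial length $tL/R$ of the path. Then

$$dist(x_t,x_{t'})\le(|t-t'|+1)L/R,$$

and every vertex of $S$ is within $2L/R$ of some $x_t$.

At *level* $i$, for $0\le i\le Q$, divide the sequence $(x_t)$ into $2^i$ equal blocks and put $\rho_i=2L/2^i$. Each block has diameter at most $\rho_i/2$, and the first points of consecutive blocks are within $\rho_i$ of each other.

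Represent a block with first point $x'$ by the center $\phi_{\rho_i}(x')$. Consecutive representatives form a step. Let $I(\beta)$ be the information of the step into block $\beta$, with $I(\beta)=0$ for the first block. Let $\eta_i$ be the average of $I(\beta)/\log n$ over level $i$.

*Lemma 3:* $\sum_{i=0}^{Q}\eta_i=O(1)$.

*Proof:* Let $\beta$ be a level-$i$ block with first point $x'$, and let $x$ be any point of $\beta$. The preceding representative $y$, if any, is within $3\rho_i$ of $x'$. Hence $B(y,6\rho_i)\subseteq B(x,16\rho_i)$. The ball of the representative of $\beta$ is at least as large as $B(x',\rho_i)$, which contains $B(x,\rho_i/2)$. Therefore

$$I(\beta)\le\log\frac{|B(x,16\rho_i)|}{|B(x,\rho_i/2)|}.$$

Fix $x=x_t$ and sum over the levels. The right side telescopes to at most $5\log|M|=O(\log n)$. Now average over $t$. □

*Lemma 4:* Let $j,q,g,U$ be positive integers with $jq\le d-1$, $jg\le Q$, and $U\le g$. The $k$-distortion of $H(F)$ is

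$$O\!\left(j+\frac{2^g}{sqU}+k\,2^{U-jg}\right).$$

*Proof:* The sets $\{g-u,2g-u,\ldots,jg-u\}$, for $0\le u<U$, are disjoint. By Lemma 3, one of them, say $i_1<\cdots<i_j$, satisfies $\sum_h\eta_{i_h}=O(1/U)$. Put $i_0=0$, and use $r$ to represent the single block of level zero.

In stage $h$, we reach nodes containing all representatives of level $i_h$, using layers $(h-1)q+1,\ldots,hq$. Consider a block $\alpha$ of level $i_{h-1}$, and let $I_\alpha$ be the total information of its subblocks at level $i_h$.

Cut the representatives of these subblocks greedily into maximal runs. Each run except the last, together with the step after it, has information exceeding $s\log n$. There are thus at most $1+I_\alpha/(s\log n)$ runs. Group consecutive runs into chains of $q$, with the last chain possibly shorter. This gives at most $1+I_\alpha/(sq\log n)$ chains.

Attach each chain, as a directed path, to a node already reached that contains the representative of $\alpha$. The first point of the chain is within $5\rho_{i_{h-1}}$ of that representative. All steps between subblocks of $\alpha$ have total length at most $5\rho_{i_{h-1}}$. So a chain costs at most $20\rho_{i_{h-1}}$, and the stage costs at most

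$$20\rho_{i_{h-1}}\Big(2^{i_{h-1}}+\frac{2^{i_h}\eta_{i_h}}{sq}\Big)\le40L\Big(1+\frac{2^g\eta_{i_h}}{sq}\Big).$$

After stage $j$, every vertex of $S$ is within $4\rho_{i_j}$ of a reached point. The arcs to the sinks therefore cost at most $8k\rho_{i_j}\le16Lk\,2^{U-jg}$. Summing these costs proves the lemma. □

To choose the parameters, we name the parts of (1):

$$\mu=\Big(\frac{k}{s^{d-1}}\Big)^{1/d},\qquad \Phi=\Big(\frac1d+\min\Big\{1,\frac d{\log k}\Big\}\Big)\mu,\qquad J=\frac{\log k}{\log(sd)}.$$

Note that $(s\mu)^d=ks$ and $J\ge1/2$.

*Theorem 1:* There is an absolute constant $s_0$ such that $\lambda(k,d,s)=O(\Phi+J)$ for $2\le d\le k$ and $s_0\le s\le k$.

*Proof:* If $d-1\ge J$, apply Lemma 4 with

$$j=\lceil J\rceil,\qquad q=\lfloor(d-1)/j\rfloor,\qquad g=\lceil\log(sd)\rceil,\qquad U=1.$$

Then $q\ge d/(4j)$ and $\log k\le jg\le4\log k$, so the distortion is $O(J)$.

If $d-1<J$, then $d<2J\le\log k$. Take

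$$j=d-1,\qquad q=1,\qquad g=\lceil\log(s\mu)\rceil+4,\qquad U=\min\{d,g\}.$$

We have $jg\le\log(ks)+5d\le Q$. The first term of Lemma 4 is less than $J$. The second is $O(\Phi)$, since $2^g\le32s\mu$ and $g\ge(\log k)/d$. Since $2^{jg}\ge16^{d-1}k/\mu$, the third is at most $2^d\mu/16^{d-1}\le\mu/d$.

By Lemmas 1 and 2, the size is $n^{s+O(1)}$. Running the construction with $\lceil s/2\rceil$ in place of $s$ gives size at most $n^s$ when $s\ge s_0$. This changes $\Phi$ and $J$ by factors of at most two. □

## IV. A Matching Lower Bound

The difficulty in proving a lower bound is that the nodes of a network have no prescribed meaning. We will show that soundness alone limits how much of a random net a few nodes can have paid for in advance. We first isolate the properties needed of the net, since Section V uses them again.

A *$j$-level hierarchy* in $G$ is a random list $S$ of $K$ distinct nonroot vertices, called terminals, with $St(S)\le1$ always. It comes with an integer $w$ and positive numbers $\theta_0,\ldots,\theta_j$ satisfying $\theta_i\le\theta_{i-1}/2$. At each level $i=1,\ldots,j$, every nonroot vertex has a fixed *label*, and the positions of the list are divided into $B_i$ equal *blocks*. We require three properties.

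1) Every nonroot vertex is at distance at least $\theta_0$ from $r$.
2) A vertex set $X$ with $q$ distinct level-$i$ labels has $St(X)\ge2\theta_iq$.
3) The terminals of a level-$i$ block share their level-$i$ label. Given the labels at earlier levels, the labels of the $B_i$ blocks are independent and uniform on pairwise disjoint sets of size $w$.

*Lemma 5:* Let $G$ have such a hierarchy, and let $H$ be a Steiner network of size $N$ and $K$-distortion $\lambda$. Suppose that $z\ge3$ and $m$ satisfy

$$z^m\ge4jN,\qquad 4jz\lambda\le\theta_iB_iw\quad(1\le i\le j).\tag{2}$$

Then some outcome $S$ is reached by a tree $T$ of cost at most $\lambda$ with the following property. For every level $i$ and nonempty set $Y$ of nodes of $T$, all but at most $m|Y|+B_i/(4j)$ level-$i$ blocks can be designated *foreign* to $Y$, so that reaching terminals in $q$ distinct foreign blocks from $Y$ costs at least $\theta_iq$, for every $q$.

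*Proof:* Call a set $Y$ of nodes *cheap* if the source reaches all of $Y$ at total cost at most $\lambda$. Fix a nonempty cheap set $Y$ and a level $i$.

For a set $X$ of sinks, let $lab(X)$ be its number of level-$i$ labels. Let $f(X)$ be the least cost of a subgraph in which each member of $X$ is reachable from $Y$, or infinity if there is none. Choose $X^*$ to maximize

$$\theta_i\,lab(X)-f(X).$$

This choice does not depend on $S$. Comparison with the empty set gives $f(X^*)\le\theta_i\,lab(X^*)$. By property 2 and soundness,

$$2\theta_i\,lab(X^*)\le St(X^*)\le\lambda+f(X^*).$$

Hence $lab(X^*)\le\lambda/\theta_i$.

Call a block foreign if its label does not occur in $X^*$. For any $X$, subadditivity of $f$ and the choice of $X^*$ give

$$f(X)\ge f(X\cup X^*)-f(X^*)\ge\theta_i\big(lab(X\cup X^*)-lab(X^*)\big).$$

Distinct blocks have distinct labels, so this is the required cost bound.

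Let $Z$ count the blocks that are not foreign. Given the earlier levels, $Z$ is a sum of independent indicators with mean at most $\lambda/(\theta_iw)\le B_i/(4jz)$. Thus $E[z^Z]\le e^{B_i/(4j)}\le z^{B_i/(4j)}$. Markov's inequality yields

$$\Pr\big[Z>m|Y|+B_i/(4j)\big]\le z^{-m|Y|}\le(4jN)^{-|Y|}.$$

The sum over all levels and nonempty cheap sets is at most $j\sum_{y\ge1}(4j)^{-y}<1$. Choose an outcome for which none of these events occurs, and let $T$ be a cheapest tree reaching it. Every set of nodes of $T$ is cheap. □

If the hierarchy has more scales than a path has arcs, some arc must cross two scales. Such an arc pays at the coarser scale, yet it serves only a few blocks of the finer one.

*Lemma 6:* Under the hypotheses of Lemma 5, if $H$ has depth $d\le j+1$, then $\lambda\ge(j+2-d)A/7$, where

$$A=\min\Big\{\frac{\theta_0B_1}{m},\ldots,\frac{\theta_{j-1}B_j}{m},\ \theta_jK\Big\}.$$

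*Proof:* The path in $T$ to a terminal $v$ costs at least $\theta_0$, by soundness. For $0\le i\le j$, let $e_i(v)$ be the arc on which the remaining cost to $v$ first drops below $\theta_i$. Let $e_{j+1}(v)$ be the last arc.

These $j+2$ arcs occur in order on a path with at most $d$ arcs. So $e_i(v)=e_{i+1}(v)$ for at least $\tau=j+2-d$ values of $i$. If $p_i$ is the fraction of terminals for which this equality holds, then $\sum_{i=0}^jp_i\ge\tau$.

When $e_j(v)=e_{j+1}(v)$, the last arc costs at least $\theta_j$. Different terminals have different last arcs, so $\lambda\ge p_jK\theta_j\ge p_jA$.

For $i<j$, let $E_i$ be the set of arcs of the form $e_i(v)=e_{i+1}(v)$. Each costs more than $\theta_i-\theta_{i+1}\ge\theta_i/2$. Each corresponding terminal is reachable from the set of heads of $E_i$ at cost below $\theta_{i+1}$, so its level-$(i+1)$ block is not foreign to that set. Hence

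$$p_iB_{i+1}\le m|E_i|+B_{i+1}/(4j),$$

which gives $\theta_i|E_i|\ge(p_i-1/(4j))A$.

The $\theta_i$ decrease geometrically. For any one arc $e$, the sum of $\theta_i$ over the sets $E_i$ containing it is therefore at most $4\,cost(e)$. Thus $4\lambda\ge(\sum_{i<j}p_i-1/4)A$. Adding the bound for $p_j$ gives $5\lambda\ge(\tau-1/4)A\ge3\tau A/4$. □

We next build a hierarchy in which the net is one path that makes independent choices at every scale. Its length does not grow with the number of scales.

*Lemma 7:* Let $j,s,a,b$ be positive integers, and put $m=128js$ and $K=ab^j$. Suppose that $b\ge\max\{m,a\}$. There is a rooted graph with $b^{4j}\le n\le b^{11j}$ in which every Steiner network of depth $d\ge2$ and size at most $n^s$ has $K$-distortion $\lambda$ satisfying:

1) $\lambda\ge(j+2-d)a/224$, if $b=ma$ and $d\le j+1$;
2) $\lambda\ge j/128$, if $b\ge512dmj$.

*Proof:* Put $w=b^4$, $B_i=b^i$, and $\ell_i=K/b^i$. At level $i$, divide $\{1,\ldots,K\}$ into blocks of $\ell_i$ consecutive positions. For a block $\beta$ with midpoint $c_\beta$, define

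$$h_\beta(t)=\max\{0,\ \ell_i-|t-c_\beta|\}.$$

We have $h_\beta(t)>\ell_i/2$ for $t\in\beta$. At any position, at most two functions of each level are positive.

A *coloring* $\chi$ gives each block of each level one of $w$ colors. Define a vector $v(t,\chi)$ whose first coordinate is $t$. It has one further coordinate for each block $\beta$ and color $c$, equal to $h_\beta(t)$ if $\chi(\beta)=c$ and to zero otherwise.

The vertices are these vectors, with the $L_\infty$ distance, and a root at distance $K$ from all of them. A vector is determined by $t$ and at most $2j$ colors, and it reveals at least $j$ colors. So $w^j\le n\le Kw^{2j}+1\le b^{11j}$.

The level-$i$ label of $v(t,\chi)$ is $(\beta,\chi(\beta))$, where $\beta$ is the level-$i$ block containing $t$. Let $S=(v(1,\chi),\ldots,v(K,\chi))$ for a uniformly random $\chi$. Property 3 is immediate. Consecutive terminals are at distance one, so $St(S)\le2K$.

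Consider $q$ vertices with distinct level-$i$ labels. If two of them, $u$ and $u'$, are within $\ell_i/2$, then the coordinate named by the label of $u'$ is positive in $u$. Besides its own label, $u$ has at most one positive coordinate of level $i$. The close pairs therefore form a matching.

A tour through these vertices and $r$ consequently has at least $q/2$ edges longer than $\ell_i/2$. Their Steiner cost is thus at least $q\ell_i/8$. After dividing all distances by $2K$, we have a hierarchy with

$$\theta_i=\frac1{32\,b^i}\qquad(0\le i\le j).$$

Both claimed bounds are at most $b$, so assume $\lambda\le b$. Then (2) holds with $z=b^2$, because $4jn^s\le b^{12js}$ and $128j\lambda\le b^2$. If $b=ma$, then $A=a/32$, and Lemma 6 proves the first claim.

For the second claim, assume $\lambda\le j$, take the tree $T$ of Lemma 5, and fix a level $i$. Call an arc *long* if it costs more than $8mj/b^i$. Let $Y$ consist of the source and the heads of the long arcs of $T$. Then

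$$m|Y|\le m+B_i/8\le B_i/4,$$

so the number $q$ of foreign blocks is at least $B_i/2$.

Pick a terminal in each foreign block. Take the part of its path after the last long arc, or the whole path if it has none. The union of these parts costs at least $\theta_iq$ and has at most $dq$ arcs. Arcs of cost at most $\theta_i/(2d)$ contribute at most $\theta_iq/2$. Therefore the arcs of $T$ with costs in

$$\Big(\frac1{64d\,b^i},\ \frac{8mj}{b^i}\Big]$$

have total cost at least $\theta_iq/2\ge1/128$. These $j$ intervals are disjoint when $b\ge512dmj$, so $\lambda\ge j/128$. □

Choosing the parameters of Lemma 7 completes the proof of (1).

*Theorem 2:* For $2\le d\le k$ and $s_0\le s\le k$, we have $\lambda(k,d,s)=\Theta(\Phi+J)$.

*Proof:* Theorem 1 gives the upper bound. Write $\lambda=\lambda(k,d,s)$. Since $\lambda\ge1$, we may assume that $k$ is large.

*The term $\Phi$.* Suppose first that $d\le\log k$ and $\mu\ge512d$. Put

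$$\tau=1+\Big\lfloor\frac{d^2}{\log(ks)}\Big\rfloor,\qquad j=d-2+\tau,\qquad m=128js,\qquad a^*=\frac{(km)^{1/(j+1)}}m.$$

Then $j\le2d$, and

$$\frac1{j+1}\ge\frac1d-\frac{\tau-1}{d^2}\ge\frac1d-\frac1{\log(ks)}.$$

It follows that $(km)^{1/(j+1)}\ge s\mu/2$, so $a^*\ge\mu/(512d)\ge1$.

Take $a=\lfloor a^*\rfloor$ and $b=ma$. Since $k=a^*(ma^*)^j$, we have $K\le k\le(2b)^{j+1}\le b^{4j}\le n$. The first part of Lemma 7 gives $\lambda=\Omega(\tau\mu/d)$. This is $\Omega(\Phi)$, because $\tau\ge\max\{1,d^2/(2\log k)\}$.

In the remaining cases, $\Phi=O(J)$. If $d>\log k$, this holds because $\mu<2$. If $d\le\log k$ and $\mu<512d$, then

$$\mu d\log(sd)=\mu\log(ks)+\mu d\log(d/\mu)\le2\mu\log k+d^2=O(\log^2k).$$

Hence $\mu d/\log k=O(J)$, while $\mu/d=O(1)$.

*The term $J$.* Take $a=1$, $b=2^{16}sd\lceil\log k\rceil^2$, and $j=\lfloor\log k/\log b\rfloor$. If $j\ge1$, then $K\le k\le n\le k^{11}$, and the second part of Lemma 7 gives

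$$\lambda=\Omega\Big(\frac{\log k}{\log(sd\log k)}\Big).\tag{3}$$

If $j=0$, then (3) follows from $\lambda\ge1$.

When $sd\ge\sqrt{\log k}$, bound (3) is $\Omega(J)$. Otherwise,

$$\mu/d\ge2^{\sqrt{\log k}}/\sqrt{\log k}\ge\max\{512,J\}.$$

The first case then applies and gives $\lambda=\Omega(\Phi)=\Omega(J)$. □

## V. Instances in the Rectilinear Plane

The experiments of [11] use rectilinear distances. Let $\lambda_{rect}(k,d,s)$ be defined like $\lambda(k,d,s)$, with $V$ restricted to point sets in the rectilinear plane. Allowing Steiner points outside $V$ would change $St$ by a factor of at most two.

The plane permits a smaller exponent, because $p^2$ lattice points in a unit square can be connected with wire of length $O(p)$.

*Theorem 3:* For fixed $d\ge2$ and fixed $s\ge s_0$, with $s_0$ a sufficiently large absolute constant,

$$\lambda_{rect}(k,d,s)=\Theta\!\left(\Big(\frac{k}{\log^{d-1}k}\Big)^{1/(2d-1)}\right).$$

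The implied constants depend on $d$ and $s$.

*Proof:* Let $\sigma$ be the least perfect square that is at least $\max\{4,\log k\}$. Let $p$ be the largest integer with $p^{2d-1}\sigma^{d-1}\le k$. We may assume that $p\ge4$, and we must show that the answer is $\Theta(p)$.

*Upper bound.* Let $L$ range over the numbers $2^q\,dist(r,v)$, for $v\ne r$ and $1\le q\le\log n+2$. Put $\rho_h=L/(p^2\sigma)^h$. For $1\le h<d$, partition the plane into squares of side $p\rho_h$. Divide each square into $p\times p$ cells, and call the cell centers *lattice points*.

Consider a sequence of $\sigma+1$ squares in which the first contains a point of $V$ and each later one equals or touches its predecessor. Add to $F$ the set of lattice points of these squares and of all squares touching them. This set can be connected with length at most $9(\sigma+1)p^2\rho_h\le18\rho_{h-1}$. There are at most $n\cdot9^\sigma$ sequences for each $L$ and $h$, so $H(F)$ has size $n^{O(1)}$.

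Given $S$, choose $L$ between $2\,St(S)$ and $4\,St(S)$, and take a curve of length at most $L$ from $r$ through $S$. We maintain that after stage $h$, every terminal is within $\rho_h$ of a point of a reached node in layer $h$. For $h=0$, the source suffices.

In stage $h$, cut the curve into at most $pL/\rho_{h-1}$ pieces of length at most $\rho_{h-1}/p=\sigma p\rho_h$. On each piece containing a terminal, take samples at spacing $p\rho_h$, starting from its first terminal. The squares of the samples, repeated if necessary, define a member of $F$. It has a point within $\rho_h$ of every terminal on the piece.

Attach this member to the node that served the piece's first terminal in the previous stage, at cost $O(\rho_{h-1})$. Each stage costs $O(pL)$. The final arcs to the sinks cost at most $2k\rho_{d-1}=O(pL)$.

*Lower bound.* Put $j=d-1$, $w=p^2$, $B_1=p\sigma$, and $B_{i+1}=p^2\sigma B_i$. A level-$i$ *tile* is a square of side $1/B_i$. Start with $B_1$ tiles filling $[0,1]\times[0,1/B_1]$, and put the root at $(-1,0)$.

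Divide each level-$i$ tile into $p\times p$ cells. At the center of each cell, place a square *site* of side $1/(p\sqrt\sigma B_i)$. If $i<j$, divide each site into $p^2\sigma$ tiles of level $i+1$. If $i=j$, place a $p\times p$ lattice of vertices in each site. The level-$i$ label of a vertex is the level-$i$ site containing it.

All tiles of level one are *active*. Each active tile independently selects one of its $w$ sites uniformly at random, and the tiles of that site become active. Let $S$ list the vertices in the selected sites of level $j$, ordered so that the active tiles form the blocks. Property 3 holds, and

$$K=p^{2d-1}\sigma^{d-1}\le k,\qquad n=Kp^{2j}+1\in[k,k^2].$$

At each level, the boundaries of the active tiles and their connections to the selected sites have total length at most five. The final lattices and the connection to $r$ add at most three. Doubling gives $St(S)\le16j$.

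Distinct sites of level $i$ are at least $1/(2pB_i)$ apart. So a set with $q$ labels has Steiner cost at least $q/(4pB_i)$. After dividing all distances by $16j$, we have a hierarchy with

$$\theta_0=\frac1{16j},\qquad\theta_i=\frac1{128jpB_i}\quad(1\le i\le j).$$

Take $z=3$ and $m=\lceil\log(4jn^s)\rceil=O(\sigma)$. Either $\lambda>p/(1536j^2)$, or (2) holds. In the latter case, each $\theta_iB_{i+1}/m$ is $\Omega(p\sigma/m)=\Omega(p)$, and $\theta_jK=\Omega(p)$. Lemma 6 then gives $\lambda=\Omega(p)$. □

## VI. Conclusion

Formula (1) gives the tradeoff between size, depth, and distortion for net-independent Steiner networks of undirected graphs. At polynomial size, the order $\sqrt{k}$ of [11] is optimal for depth two. Auxiliary nodes do help at growing depths and in the rectilinear plane. We leave open the corresponding tradeoff for directed input graphs, and the dependence on $d$ and $s$ in the plane.

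## Appendix: Multi-Embeddings into Trees

A *multi-embedding* [1] of $V$ into an edge-weighted tree assigns disjoint nonempty sets of tree nodes, called *copies*, to the vertices. The distance between two copies must be at least the distance between their vertices. The *path distortion* is at most $\alpha$ if every sequence of vertices has a sequence of copies at most $\alpha$ times as long.

Polynomial size suffices for $\alpha=O(\log n)$, which is optimal when the target must be an ultrametric [1]. Bartal and Mendel ask for the worst-case bound when it may be any tree of polynomial size. The next result shows that arbitrary trees save at most a factor $O(\log\log n)$, whatever their depth.

*Theorem 4:* For every fixed $c\ge1$, there are arbitrarily large $n$-point metrics for which every multi-embedding into a tree with at most $2^{(\log n)^c}$ nodes has path distortion $\Omega(\log n/\log\log n)$. The implied constant depends on $c$.

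*Proof:* We convert a tree with $N$ nodes and path distortion $\alpha$ into a shallow network. For each copy $r'$ of $r$, root the tree at $r'$ and write $P(x)$ for the path from $r'$ to $x$. Create $\lfloor\log N\rfloor+1$ layers for this choice of $r'$, each containing all tree nodes, and add the following arcs.

- The common source has an arc to each $x$ in the first layer, costing twice the length of $P(x)$.
- Each $x$ has an arc to each $y$ in the next layer, costing twice the length of $P(y)\setminus P(x)$.
- Each $x$ has a free arc to every sink with a copy on $P(x)$.

For each $r'$, the paths of the nodes reached by a subgraph form a subtree. Its length is at most half the cost spent in the layers of $r'$. A tour of this subtree maps to a closed walk through $r$ in $V$ that is no longer. Hence the network is sound.

Conversely, a path from $r$ through $S$ of length at most $2\,St(S)$ lifts to a subtree of length at most $2\alpha\,St(S)$, rooted at a copy of $r$. Decompose this subtree into heavy paths by always continuing to a child with the most descendants. A root-to-leaf path meets at most $\log N+1$ heavy paths. Represent each heavy path by its lowest node, and attach it to the representative of its parent path, or to the source. This reaches $S$ at cost at most $4\alpha\,St(S)$.

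The network has depth at most $\log N+2$ and size at most $N^2(\log N+1)+n$. For large $k$, take the graph used to prove (3) with $s=d=\lceil(\log k)^{c+1}\rceil$. It has $k\le n\le k^{11}$. If $N\le2^{(\log n)^c}$, our network has depth at most $d$ and size at most $n^s$. Therefore $4\alpha=\Omega(\log k/\log\log k)=\Omega(\log n/\log\log n)$. □
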